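# Learning to Price Priority Queues from Strategic Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the airplane boarding game of Talak, Manjunath and Proutiere, each customer picks one of $L$ priced FCFS priority queues and a time at which to join it. They ask how a server that runs the game repeatedly can learn the revenue maximizing prices. We show that a server that watches the arrival times can do so at a cost polynomial in $L$. We assume that customers play the equilibrium, and that the server knows the shape of the waiting cost and two bounds on the scale of the money weights. The joint distribution of the weights on money and time is otherwise arbitrary and unknown. In the fluid model, $\tilde O(L^3/\varepsilon)$ flights determine the revenue of every price vector to within $\varepsilon$, and for each $L$ order $1/\varepsilon$ flights are necessary. The regret over $T$ flights is polylogarithmic in $T$. With $N$ customers per flight, the regret bound gains a term $\tilde O(L^3T^{6/7}N^{-1/7})$. These bounds do not address running time.

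## 1 Introduction

An airline flies the same route every day and boards its passengers through $L$ first-come-first-served (FCFS) queues. The lowest queue is free. Each of the others has a price and boards ahead of those below it. A passenger who wants a good seat can buy a place in a higher queue, or she can come to the gate early and wait. What either choice achieves depends on the other passengers. This is the *airplane boarding game* of Talak, Manjunath and Proutiere [1]. They describe its equilibrium for a one-dimensional family of types, under conditions on the prices, and optimize the prices when the type distribution is known.

An airline rarely knows this distribution, and the first open problem in [1] is to learn the prices from repeated play. There are three obstacles. The revenue is a function of $L-1$ prices and need not be concave, so a grid search takes about $\varepsilon^{-(L-1)}$ experiments. The quality of a queue is set by the equilibrium, so changing one price changes what is being sold in every queue. Finally, the conditions in [1] involve the unknown distribution, so a learner cannot be sure of satisfying them.

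We show that the waiting at the gate supplies the missing information. Arrival times reveal how the occupants of each queue value time. Among customers who value time equally, the choice of queue depends only on the value of money. One flight therefore gives information about a whole family of one-dimensional distributions. This makes $L-1$ prices almost as easy to learn as one.

### 1.1 Preview of the Results

Throughout, the server knows the waiting cost function $g$, an upper bound on willingness to pay (our unit of money), and an upper bound $H$ on the mean weight on money. Customers play the equilibrium on each flight.

1. In Section 3 we show how to read the cost of each queue from the arrival times. We also prove that the equilibrium is stable under perturbations, with constants that depend only on $L$.

2. In Section 4 we prove the main structural result. Among any $k+1$ price vectors, there is one whose revenue is determined to within $16L^2/(k+1)$ by the arrival distributions at the other $k$.

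3. In Section 5 we give the learning policies. In the fluid model, $O(L^3\varepsilon^{-1}\log(LH/\varepsilon))$ flights recover the whole revenue function to within $\varepsilon$, with high probability. For fixed $L$ this is optimal up to the logarithm. With $N\le\infty$ customers per flight, the regret over $T$ flights is
$$O\big(L^3\Lambda^2+L^3\Lambda^{2/7}T^{6/7}N^{-1/7}\big),\qquad \Lambda=\log(LHT).$$

The proofs are in the appendices.

## 2 Related Work

Games in which customers choose when to join a queue go back to Glazer and Hassin [2] and are surveyed in [3]. The model of [1] adds priced priorities to this choice. The sale of positions without a choice of arrival time is studied in [4]. The pricing results of [1, 4] take the type distribution as known. We know of no earlier learning guarantee for the boarding game.

Learning to price a queue has been studied when customers do not choose their arrival times [5, 6]. The closest of these works is by Chen, Hong and Liu [6]. They consider threshold pricing with finitely many available prices, and use a birth–death structure to share information between policies. Here the prices are continuous, and each price vector induces a different equilibrium. Tolls can be learned from observed equilibria when the aim is to implement a given flow [7], or when the objective is concave in the induced response [8]. We assume no such concavity.

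One could treat the revenue as a black box. For a Lipschitz function of $L-1$ variables, this needs order $\varepsilon^{-(L-1)}$ exact evaluations in the worst case. With noise it gives regret of order $T^{L/(L+1)}$, up to logarithms [9]. Nonparametric network revenue management has bounds with a similar dependence on dimension [10]. Our exponents do not depend on $L$. They improve on the black-box exponents for $L\ge3$ in the fluid model, and for $L\ge7$ when $N$ is fixed.

Several ideas in the proofs come from elsewhere. Recovering private weights from equilibrium actions is familiar from auction econometrics [11]. The leave-one-out argument followed by repeated halving is adapted from the inference dimension method of Kane, Lovett, Moran and Zhang [12]. Phased elimination is standard [13]. Comparing positive parts under a conservation law is in the spirit of [14]. Our contribution is the stability estimate and the inference theorem that make these tools apply to the game.

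## 3 Single Flight: What the Arrival Times Reveal

There are $L\ge2$ queues, numbered $0,\dots,L-1$, and higher queues board first. A customer's type is a pair $(m,n)$ of weights on money and time. A *population* is any probability distribution $G$ on $[1,\infty)\times(0,\infty)$ with $\int m\,dG\le H$. A *menu* is a price vector with
$$0=P_0\le P_1\le\dots\le P_{L-1}\le1 .$$

A customer chooses a queue $l$ and a time $t\ge0$ to wait before boarding starts. A *profile* is a joint distribution of $(m,n,l,t)$ whose type marginal is $G$. Let $Q_l$ be the fraction of customers in queues $l$ and above, so that $Q_0=1$ and $Q_L=0$. Let $F_l(t)$ be the fraction who join queue $l$ and wait at least $t$. The cost of the choice $(l,t)$ is
$$mP_l+A_l(t)+n\,g(t),\qquad\text{where } A_l(t)=Q_{l+1}+F_l(t).\tag{1}$$
Here $g$ is a continuous increasing bijection of $[0,\infty)$.

**Definition 1.** A profile is a *Nash equilibrium* (NE) if almost every customer's choice minimizes (1).

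This is the cost in [1], divided by the number of customers. There the types lie on a curve $v\mapsto(m_v,n_v)$. We allow any dependence between $m$ and $n$, as well as atoms. The condition $m\ge1$ says that nobody pays more than one unit of money to move from last to first. A queue priced at $1$ or more stays empty, so the cap on prices loses nothing.

An *allocation* is a joint distribution of $(n,l)$. Write $\mu_l$ for the measure of time weights in queue $l$, which has mass $Q_l-Q_{l+1}$. For a finite signed measure $\mu$ on $(0,\infty)$, put
$$W_\mu(x)=\int\min(1,x/n)\,\mu(dn).$$
The *cost curves* of the allocation are
$$C_l(x)=Q_{l+1}+W_{\mu_l}(x).$$
Each is concave and nondecreasing, and runs from $C_l(0)=Q_{l+1}$ to $C_l(\infty)=Q_l$. We write $\|C-C'\|=\sup_{l,x}|C_l(x)-C_l'(x)|$.

The first lemma is essentially the single-queue solution of [1], applied in each queue.

**Lemma 1.** *Every population and menu admit a NE. In any NE, for every $l$ and $x>0$,*
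$$C_l(x)=\inf_{t\ge0}\{A_l(t)+x\,g(t)\}.\tag{2}$$
*In particular, almost every customer joins a queue that minimizes $C_l(n)+mP_l$.*

*Proof.* See Appendix A. ∎

Suppose that one type chooses queue $l$ when the curves are $C$, and $l'$ when they are $C'$, at the same prices. Adding her two optimality conditions gives $(C_l-C'_l)(n)\le(C_{l'}-C'_{l'})(n)$. If this nearly holds for nearly everyone, the curves must be close.

**Lemma 2.** *Let two allocations have curves $C$ and $C'$, and put $\psi_l=C_l-C'_l$. Let $\delta,e\ge0$. Suppose that the allocations have a coupling $(n,l,n',l')$ in which, with probability at least $1-\delta$,*
$$n=n'\quad\text{and}\quad\psi_l(n)\le\psi_{l'}(n)+e .$$
*Then $\|C-C'\|\le8L\delta+L^3e$.*

*Proof.* See Appendix B. ∎

Couple two equilibria for the same $G$ and $P$ by type, and take $\delta=e=0$. It follows that they have the same curves, which we denote by $C^{G,P}$. So the revenue per customer,
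$$R_G(P)=\sum_{l}P_l(Q_l-Q_{l+1})=\sum_{l\ge1}(P_l-P_{l-1})Q_l ,\tag{3}$$
is well defined.

**Corollary 1.** *If two menus differ by at most $d$ in every price, then $|R_G(P)-R_G(P')|\le5L^3\sqrt{Hd}$.*

*Proof.* See Appendix B. ∎

### 3.1 Observations

The server knows $g$ and $H$ but not $G$. Before each flight it posts a menu. Then $N$ new customers are drawn independently from $G$ and play the NE, and the server records each one's queue and waiting time. Since (1) is linear in the number of predecessors, this is a symmetric Bayes–Nash equilibrium of the $N$-player game, with rank measured in units of $N-1$. The *fluid model*, written $N=\infty$, is the case in which one flight reveals the functions $A_l$ exactly.

Suppose that $S$ customers have been seen under one menu. Define $\hat C$ by putting the empirical version of $A$ into (2). The Dvoretzky–Kiefer–Wolfowitz inequality [15] bounds by $2e^{-2Sz^2}$ the probability that an empirical distribution function of $S$ samples has uniform error at least $z$. The functions $A_l$ together form the tail function of the real variable $l+t/(1+t)$. Hence
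$$\Pr\big(\|\hat C-C^{G,P}\|\ge z\big)\le2e^{-2Sz^2}.\tag{4}$$

## 4 Multiple Flights: Predicting the Revenue of an Untried Menu

The next theorem bounds what remains unknown about a menu $P$ after the menus $P^1,\dots,P^k$ have been tried.

**Theorem 1.** *Fix a population $G$ and integers $B\ge L$ and $k\ge1$. There is a function $u(P;P^1,\dots,P^k)\ge0$, symmetric in its last $k$ arguments, with the following properties.*

*(a) For any menus $P^0,\dots,P^k$,*
$$\sum_{j=0}^k u\big(P^j;(P^i)_{i\ne j}\big)\le2L .$$

*(b) If a population $G'$ satisfies $\|C^{G',P^i}-C^{G,P^i}\|\le B^{-3}$ for $i=1,\dots,k$, then for every menu $P$,*
$$|R_{G'}(P)-R_G(P)|\le8L\,u(P;P^1,\dots,P^k)+225L^3/B .$$

*Proof.* The argument has four parts.

1. We group customers into rows by their time weight. The curves reveal how much of each row joins each queue.
2. Within a row, each tried menu gives bounds on the distribution function of $m$. The quantity $u$ measures how far these fall short of the bounds that $P$ would give. Summed over the menus, the shortfalls telescope.
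3. Using these bounds, we match the customers of $G'$ to those of $G$ under $P$. Almost every customer of $G'$ finds her partner's queue nearly optimal at the curves $C^{G,P}$.
4. Lemma 2 then shows that the two equilibria are close.

The full proof is in Appendix C. ∎

### 4.1 Discussion

For each $B$, some term in (a) is at most $2L/(k+1)$, and one index $j$ has this property for arbitrarily large $B$. Thus every population that has the same curves as $G$ at the other $k$ menus earns within $16L^2/(k+1)$ of $R_G(P^j)$ at $P^j$.

The menu $P^j$ need not be near any of the others. Its demand is assembled from different flights, with each row and each queue boundary using whichever flight is most informative about it. This is why the dimension of the price space does not enter the exponent.

## 5 Revenue Maximization with an Unknown Population

The following procedure estimates the revenue of every menu in a finite nonempty set $\mathcal A$, and posts only menus from $\mathcal A$. For $\varepsilon,\alpha\in(0,1/2]$, let
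$$B=\lceil900L^3/\varepsilon\rceil,\qquad k=\lceil128L^2/\varepsilon\rceil,\qquad J=\lceil\log_2(2|\mathcal A|/\alpha)\rceil .$$
A *trial* posts one menu until at least $2B^6\ln(4Jk/\alpha)$ customers have been seen, and then computes $\hat C$. In the fluid model a trial is one flight.

**Procedure** $\mathrm{Survey}(\mathcal A,\varepsilon,\alpha)$. Set $\mathcal U=\mathcal A$. Repeat the following pass until $\mathcal U$ is empty, at most $J$ times.

1. Draw $k$ menus independently and uniformly from $\mathcal U$, and run a trial of each.
2. Let $\mathcal V$ be the set of populations whose curves are at distance less than $B^{-3}/2$ from $\hat C$ in all $k$ trials. If $\mathcal V$ is empty, stop.
3. Remove from $\mathcal U$ each $P$ for which the set $\{R_{G'}(P):G'\in\mathcal V\}$ has diameter at most $\varepsilon$. Record the supremum of this set as $\hat R(P)$.

Any menu left in $\mathcal U$ gets $\hat R(P)=0$.

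**Lemma 3.** *With probability at least $1-\alpha$, we have $|\hat R(P)-R_G(P)|\le\varepsilon$ for all $P\in\mathcal A$.*

*Proof.* See Appendix D. ∎

The number of trials depends on $\mathcal A$ only through $\log|\mathcal A|$. We can therefore survey a fine grid of all menus.

**Theorem 2.** *Let $\varepsilon,\alpha\in(0,1/2]$ and $\lambda=\log(LH/(\varepsilon\alpha))$. In the model of Section 3.1, there is a policy that uses*
$$O\left(\frac{L^3\lambda}{\varepsilon}\Big(1+\frac{L^{18}\lambda}{N\varepsilon^6}\Big)\right)$$
*flights and returns a function $\hat R$. For every population $G$, with probability at least $1-\alpha$, we have $|\hat R(P)-R_G(P)|\le\varepsilon$ for all menus $P$.*

*Proof.* See Appendix E. ∎

The server also cares about what it earns while learning. If it posts $P^{(1)},\dots,P^{(T)}$, its *regret* is
$$\mathbb E\sum_{i=1}^T\Big(\max_PR_G(P)-R_G(P^{(i)})\Big).$$

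Our policy starts with a fine grid $\mathcal A_1$. In phase $i$ it runs $\mathrm{Survey}(\mathcal A_i,2^{-i},T^{-2})$. It then keeps in $\mathcal A_{i+1}$ the menus whose estimate is within $2^{1-i}$ of the largest estimate.

**Theorem 3.** *Let $T\ge2$ and $\Lambda=\log(LHT)$. In the model of Section 3.1, for every population, this policy has regret*
$$O\big(L^3\Lambda^2+L^3\Lambda^{2/7}\,T^{6/7}N^{-1/7}\big).$$
*In the fluid model the regret is $O(L^3\Lambda^2)$.*

*Proof.* See Appendix E. ∎

The implied constants in Theorems 2 and 3 are absolute. We finish with a lower bound.

**Theorem 4.** *Let $H\ge256$. For each $L\ge2$ there is $c_L>0$ such that the following hold for all $T$ and all $N\le\infty$.*

*(a) For every policy that recommends a menu after $T$ flights, there is a population for which the recommendation falls short of the maximum revenue by at least $c_L/\min(T,\sqrt{NT})$, with probability at least $1/2$.*

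*(b) Every policy has regret at least $c_L\max(1,\sqrt{T/N})$ for some population.*

*Proof.* See Appendix F. ∎

Thus order $1/\varepsilon$ fluid flights are needed even to find one $\varepsilon$-optimal menu. For fixed $N$, the regret must grow as a power of $T$.

## 6 Concluding Discussion

Early arrival is usually counted only as waste. For the server it is also a measurement, from which $L-1$ prices can be learned in the fluid model at nearly the rate for a single price.

Several questions remain open. Our policies search an exponentially large grid and optimize over all consistent populations, so they are not computationally efficient. We do not know whether the logarithms in the fluid bounds are needed. For fixed $N$, we place the optimal regret exponent only between $1/2$ and $6/7$. We have not determined what can be learned from sales figures alone, or when $g$ is unknown. Finally, balking with a private value of service would add a second unobserved coordinate to each row, and Theorem 1 does not cover that case.

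## Appendix A Proof of Lemma 1

Reparametrize time so that $g(t)=t$. Identity (2) is immediate for an empty queue, so fix a NE and a queue $l$ of mass $s>0$.

The waiting times have no atom, since a customer in an atom could pass all of it by waiting slightly longer. Hence the place $y=F_l(t)$ is uniformly distributed on $(0,s)$. Let $t(y)$ be the waiting time at place $y$. For almost all $y<y'$, the occupants, with weights $n$ and $n'$, prefer their own places. This gives
$$\frac{y'-y}{n'}\le t(y)-t(y')\le\frac{y'-y}{n}.$$
So $n\le n'$, and almost every place $y$ is held by the weight $n(y)$, where $n(\cdot)$ is the quantile function of $\mu_l$. Comparison with waiting time zero gives $t(y)\le(s-y)/n(y)$, so $t(s-)=0$. Summing the displayed inequalities over fine partitions gives
$$t(y)=\int_y^s\frac{dv}{n(v)}.\tag{5}$$
Since $n(\cdot)$ is nondecreasing,
$$\inf_t\{F_l(t)+xt\}=\inf_y\Big\{y+\int_y^s\frac{x\,dv}{n(v)}\Big\}=\int_0^s\min\Big(1,\frac{x}{n(v)}\Big)dv=W_{\mu_l}(x).$$
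This proves (2).

For $x=n(y)$, the infimum is attained at $y$. Consequently, if almost every type chooses a queue minimizing $C_l(n)+mP_l$, then ordering each queue by $n$, with random tie-breaking, and using (5) produces a NE.

It remains to find such a choice of queues. Let $\mathcal K$ be the set of measurable maps $q$ from types to probability vectors over queues. It is convex, and compact and metrizable in the weak topology of $L^2(G)^L$. If $q^j\to q$ weakly, the associated curves $C^{q^j}$ converge pointwise and boundedly to $C^q$. Since $m$ is integrable, the function
$$(q',q)\mapsto\int\sum_lq'_l\,\big(C^q_l(n)+mP_l\big)\,dG$$
is jointly continuous. It is linear in $q'$. Its minimizers in $q'$ therefore form a correspondence with closed graph and nonempty convex values. Such a correspondence on a compact convex subset of a locally convex space has a fixed point [16]. A fixed point is the required choice. ∎

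## Appendix B Proofs of Lemma 2 and Corollary 1

**Lemma 2.** Let $\rho$ be the distribution of $n$ restricted to the exceptional event. Its mass is at most $\delta$. For a set $S$ of queues, let
$$f_S=\sum_{l\in S}\psi_l-W_\rho,\qquad O_S=\Big\{x>0:\ \min_{l\in S}\psi_l(x)>\max_{j\notin S}\psi_j(x)+e\Big\}.$$
If $S$ is empty or contains every queue, take $O_S=(0,\infty)$.

Outside the exceptional event, $n\in O_S$ and $l\in S$ imply $l'\in S$. So the signed measure $\tau=\sum_{l\in S}(\mu_l-\mu'_l)-\rho$ is nonpositive on $O_S$. Now $f_S$ equals $W_\tau$ plus a constant. The function $x\mapsto\min(1,x/n)$ is concave, and is affine on any interval that avoids $n$. Hence $f_S$ is convex on each interval of the open set $O_S$.

Fix $e'>e$ and $c\in\mathbb R$. Put $\kappa(i)=e'\,i(L-i)/2$ and
$$\Psi(x)=\max_S\big\{f_S(x)-c|S|-\kappa(|S|)\big\}.$$
Suppose that $S$ attains the maximum at $x$, and let $i=|S|$. Deleting an element $l$ of $S$, or adding an element $j\notin S$, shows that
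$$\psi_l(x)-c\ge\kappa(i)-\kappa(i-1),\qquad\psi_j(x)-c\le\kappa(i+1)-\kappa(i).$$
The two right sides differ by $e'$, so $x\in O_S$.

Thus, at every point, the continuous function $\Psi$ is touched from below by a function that is convex near that point. This makes $\Psi$ convex. Otherwise $\Psi$ minus some chord would have a positive interior maximum. At the leftmost maximizer, the touching function minus the chord would have a local maximum and so be locally constant. This would give a maximizer further left.

A bounded convex function on $(0,\infty)$ is nonincreasing. Hence
$$\Psi(\infty)\le\Psi(x)\le\Psi(0).\tag{6}$$

Let $h_c(x)=\sum_l(\psi_l(x)-c)_+$ and $E=\delta+e'L^2/8$. Then $h_c-E\le\Psi\le h_c$. Put $\Delta_l=Q_l-Q'_l$. We have $\psi_l(\infty)=\Delta_l$, $\psi_l(0)=\Delta_{l+1}$ and $\Delta_0=\Delta_L=0$. So $h_c(0)=h_c(\infty)$, and (6) gives
$$|h_c(x)-h_c(\infty)|\le E\qquad\text{for all }c\text{ and }x .$$

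Fix $j$ and $x$. Take $c=\psi_j(x)$, and let $\gamma$ be the distance from $c$ to $\{\Delta_0,\dots,\Delta_{L-1}\}$. The function
$$h_{c-\gamma}-2h_c+h_{c+\gamma}=\sum_l\big(\gamma-|\psi_l-c|\big)_+$$
is at least $\gamma$ at $x$ and is zero at $\infty$. Hence $\gamma\le4E$.

All values of all the $\psi_l$ therefore lie in $L$ intervals of length $8E$. Since $\psi_l(0)=\psi_{l+1}(\infty)$, the union of their ranges on $[0,\infty]$ is a single interval, and it contains $0$. So $\|C-C'\|\le8LE$. Let $e'$ decrease to $e$. ∎

**Corollary 1.** We may assume $0<d\le1$. Couple the two equilibria by type. Adding the optimality conditions gives $\psi_l(n)\le\psi_{l'}(n)+2md$. By Markov's inequality, $m>\sqrt{H/d}$ has probability at most $\sqrt{Hd}$. Lemma 2 gives
$$\max_l|Q_l-Q'_l|\le(8L+2L^3)\sqrt{Hd}\le4L^3\sqrt{Hd}.$$
By (3), the revenues differ by at most $d+\max_l|Q_l-Q'_l|$. ∎

## Appendix C Proof of Theorem 1

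Put $\eta=B^{-3}$ and $\beta=3/B$.

**Step 1: rows.** Let $\nu$ be the distribution of $n$ under $G$. The function $W_\nu$ is continuous and concave, and rises from $0$ to $1$. Choose $n_1<\dots<n_{B-1}$ with $W_\nu(n_b)=b/B$, and set $n_0=0$ and $n_B=\infty$. By concavity, $n_{b+1}/n_b\ge(b+1)/b$ for $1\le b\le B-2$. Call the intervals $[n_b,n_{b+1}]$ *cells*.

Round each customer's time weight, keeping her $m$ and her queue. A weight in the first cell goes to $n_1$, and one in the last cell goes to $n_{B-1}$. Any other weight goes at random to an end of its cell, with the probabilities that preserve the mean of $1/n$. The customers rounded to $n_b$ form *row $b$*. We need two facts about nonnegative measures $\mu,\mu'$.

*(F1) If $\sup|W_\mu-W_{\mu'}|\le z$, then the masses that $\mu$ and $\mu'$ send to any row differ by at most $4Bz$.*

For $1\le b\le B-2$, the weight $n$ lands in rows $1,\dots,b$ with probability
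$$\frac{n_{b+1}\min(1,n_b/n)-n_b\min(1,n_{b+1}/n)}{n_{b+1}-n_b}.$$
Indeed, this expression is $1$ for $n\le n_b$, is $0$ for $n\ge n_{b+1}$, and is affine in $1/n$ between them. So the mass in these rows is a linear combination of $W_\mu(n_b)$ and $W_\mu(n_{b+1})$. The absolute values of the coefficients sum to at most $2b+1\le2B$. The mass in all rows is $W_\mu(\infty)$. Taking differences proves (F1).

*(F2) If $W_\mu$ increases by at most $\beta$ on every cell, then rounding changes $W_\mu$ by at most $2\beta$.*

Take $x=n_b$ with $1\le b\le B-1$. The function $\min(1,x/n)$ is affine in $1/n$ on each cell and constant on the first. So only the last cell contributes to the change in $W_\mu(x)$. Its contribution lies between $0$ and
$$\int(1-n_{B-1}/n)_+\,d\mu=W_\mu(\infty)-W_\mu(n_{B-1})\le\beta .$$
There is no change at $0$ or $\infty$. Monotonicity within each cell now gives (F2).

**Step 2: the function $u$.** For a menu $P$ and a row $b$, put
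$$\varphi_l(m)=C^{G,P}_l(n_b)+mP_l .$$
Call queue $l$ *acceptable* to $m$ if $\varphi_l(m)\le\min_j\varphi_j(m)+\beta$. For $1\le l\le L-1$, define the following.

- $m^+_l(P,b)$ is the supremum of the $m\ge1$ to which some queue $j\ge l$ is acceptable.
- $m^-_l(P,b)$ is the infimum of the $m\ge1$ to which some queue $j<l$ is acceptable.
- $z^+_l(P,b)$ is the mass of row $b$ in queues $j\ge l$, in the NE for $G$ and $P$.
- $z^-_l(P,b)$ is the corresponding mass in queues $j<l$.

We use $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$. The sets of $m$ are closed, so finite extrema are attained. With the convention that an empty maximum is $0$, put
$$\hat z^+_l(b)=\max\{z^+_l(P^i,b):\ m^+_l(P^i,b)\le m^+_l(P,b)\},$$
$$\hat z^-_l(b)=\max\{z^-_l(P^i,b):\ m^-_l(P^i,b)\ge m^-_l(P,b)\},$$
where $i$ ranges over $1,\dots,k$. Define
$$u(P;P^1,\dots,P^k)=\sum_{b,l}\Big[\big(z^+_l(P,b)-\hat z^+_l(b)\big)_++\big(z^-_l(P,b)-\hat z^-_l(b)\big)_+\Big].$$

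To prove (a), fix $b$ and $l$, and list the $k+1$ menus in nondecreasing order of $m^+_l$. The first term in brackets, for a given menu, is at most the amount by which that menu raises the running maximum of $z^+_l$. These increases sum to at most the mass of row $b$. The second term is treated in the same way, using nonincreasing order of $m^-_l$. Summing over $b$ and $l$ gives at most $2(L-1)$.

**Step 3: what $G'$ shares with $G$.** Assume the hypothesis of (b). Since $W_{\mu_l}=C_l-C_l(0)$, at each $P^i$ and for each set $S$ of queues we have
$$\sup\Big|\sum_{l\in S}W_{\mu_l}-\sum_{l\in S}W_{\mu'_l}\Big|\le2L\eta .\tag{7}$$
By (F1), the mass of any row in the queues $S$ differs between the two populations by at most $\zeta=8L/B^2$. In particular, the total masses $w_b$ and $w'_b$ of row $b$ differ by at most $\zeta$.

Under any menu, the nondecreasing functions $W_{\mu_l}$ sum to $W_\nu$. So each curve of $G$ increases by at most $1/B$ on a cell. Taking $S$ to be all queues in (7) shows likewise that each curve of $G'$, under any menu, increases by at most $1/B+4L\eta\le\beta$ on a cell. Two curves move in the same direction, so their difference changes on a cell by no more than these bounds.

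It follows that a customer of $G$ always joins an acceptable queue. Under $P^i$, so does a customer of $G'$, because $2\eta+1/B\le\beta$. Hence the $G'$-customers in row $b$ who join a queue $j\ge l$ under $P^i$ have $m\le m^+_l(P^i,b)$. Those who join a queue $j<l$ have $m\ge m^-_l(P^i,b)$. The joint distribution of row and $m$ does not depend on the menu. Therefore
$$\begin{aligned}
G'\big(\text{row }b,\ m\le m^+_l(P,b)\big)&\ge\hat z^+_l(b)-\zeta,\\
G'\big(\text{row }b,\ m\ge m^-_l(P,b)\big)&\ge\hat z^-_l(b)-\zeta .
\end{aligned}\tag{8}$$

**Step 4: the coupling.** Consider the two equilibria at $P$, after rounding. Fix a row $b$ and omit the arguments $P$ and $b$. Arrange the $G$-customers of the row along $[0,w_b]$ in decreasing order of queue. Arrange its $G'$-customers along $[0,w'_b]$ in increasing order of $m$. Match customers with equal coordinates. This leaves unmatched a mass at most $\zeta$ in each row, and we couple the leftovers arbitrarily.

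Call a matched pair *bad* if, for some $1\le l\le L-1$, one of the following holds.

- The $G$-customer is in a queue $j\ge l$ and her partner has $m>m^+_l$.
- The $G$-customer is in a queue $j<l$ and her partner has $m<m^-_l$.

By (8), in the first case the coordinate lies between $\hat z^+_l-\zeta$ and $z^+_l$. In the second it lies between $w_b-z^-_l$ and $w'_b-\hat z^-_l+\zeta$. These cases have mass at most $(z^+_l-\hat z^+_l)_++\zeta$ and $(z^-_l-\hat z^-_l)_++2\zeta$, respectively. Summing over rows, the bad and leftover pairs have total mass
$$\delta\le u+3LB\zeta=u+24L^2/B .$$

Take any other pair. Let the $G$-customer have money weight $m_0$ and queue $l$. Let her partner have money weight $m$ and queue $l'$. We claim that
$$\varphi_l(m)\le\varphi_j(m)+2\beta\qquad\text{for every }j.\tag{9}$$

Suppose that $j<l$. Then $\varphi_l-\varphi_j$ is nondecreasing. Since $l$ is acceptable to $m_0$, (9) holds if $m\le m_0$. Suppose instead that $m>m_0$. As $m\le m^+_l$, some queue $j_1\ge l$ is acceptable to some $m_1\ge m$. Monotonicity gives
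$$(\varphi_l-\varphi_{j_1})(m)\le(\varphi_l-\varphi_{j_1})(m_0)\le\beta,$$
$$(\varphi_{j_1}-\varphi_j)(m)\le(\varphi_{j_1}-\varphi_j)(m_1)\le\beta .$$
Adding these proves (9).

Suppose that $j>l$. Then (9) is immediate if $m\ge m_0$. Otherwise $m\ge m^-_{l+1}$ supplies a queue $j_1\le l$ that is acceptable to some $m_1\le m$. The same two inequalities hold, and (9) follows.

**Step 5: conclusion.** By Step 3, the partner's queue $l'$ is within $\beta$ of optimal for $m$ at the costs $C^{G',P}(n_b)$. Add this to (9) with $j=l'$ to obtain
$$\big(C^{G,P}_l-C^{G',P}_l\big)(n_b)\le\big(C^{G,P}_{l'}-C^{G',P}_{l'}\big)(n_b)+3\beta .$$
By (F2), passing to the curves of the rounded allocations changes each of the four terms by at most $2\beta$. So Lemma 2 applies to the rounded allocations with $e=11\beta$. Rounding does not change queue sizes, and hence
$$\max_l|Q_l-Q'_l|\le8L\big(u+24L^2/B\big)+33L^3/B=8Lu+225L^3/B .$$
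The price increments in (3) are nonnegative and sum to at most $1$. This proves (b). ∎

## Appendix D Proof of Lemma 3

Call a trial *accurate* if $\|\hat C-C^{G,P}\|<B^{-3}/2$. By (4), each trial is inaccurate with probability at most $\alpha/(2Jk)$. So all trials are accurate with probability at least $1-\alpha/2$.

In a pass whose trials are accurate, $G\in\mathcal V$. Every estimate recorded in that pass is therefore correct to within $\varepsilon$. Moreover, every $G'\in\mathcal V$ satisfies the hypothesis of Theorem 1(b), and $225L^3/B\le\varepsilon/4$. If
$$u(P;P^1,\dots,P^k)\le\frac{\varepsilon}{32L},\tag{10}$$
then every $G'\in\mathcal V$ has $|R_{G'}(P)-R_G(P)|\le\varepsilon/2$, so $P$ is removed.

Condition on the history before the pass, and draw $P$ uniformly from $\mathcal U$, independently of $P^1,\dots,P^k$. These $k+1$ menus are exchangeable, so Theorem 1(a) gives $\mathbb E u\le2L/(k+1)$. By Markov's inequality, (10) fails with probability at most $64L^2/(k\varepsilon)\le1/2$.

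Let $X_j$ be the size of $\mathcal U$ after $j$ passes if all trials so far were accurate, and zero otherwise. Take $X_j=0$ after termination. We have shown that $\mathbb EX_{j+1}\le\mathbb EX_j/2$. Thus $\Pr(X_J>0)\le|\mathcal A|2^{-J}\le\alpha/2$. A union bound completes the proof. ∎

## Appendix E Proofs of Theorems 2 and 3

For $0<\gamma\le1/2$, let $\mathcal N_\gamma$ be the set of menus whose prices are multiples of $1/D$, where $D=\lceil25L^6H/\gamma^2\rceil$. Then
$$\log|\mathcal N_\gamma|=O\big(L\log(LH/\gamma)\big).$$
By Corollary 1, rounding any menu down to $\mathcal N_\gamma$ changes its revenue by at most $\gamma$.

**Theorem 2.** Run $\mathrm{Survey}(\mathcal N_{\varepsilon/2},\varepsilon/2,\alpha)$, and extend $\hat R$ to all menus by rounding down. Lemma 3 gives the accuracy. There are at most $Jk=O(L^3\lambda/\varepsilon)$ trials, and each takes $O(1+L^{18}\lambda/(N\varepsilon^6))$ flights. ∎

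**Theorem 3.** Take $\mathcal A_1=\mathcal N_{1/T}$ and write $\varepsilon_i=2^{-i}$. A complete phase $i$ takes at least $2^i$ flights, so at most $\lceil\log_2T\rceil$ phases begin. The probability that any of their surveys fails is at most $1/T$. This event adds at most $1$ to the regret.

Suppose that none fails. Then the best menu of $\mathcal A_1$ is never discarded, and every menu of $\mathcal A_{i+1}$ earns within $4\varepsilon_i$ of it. So each flight in phase $i$ loses at most $8\varepsilon_i+1/T$. The number of flights in that phase is
$$O\left(\frac{L^3\Lambda}{\varepsilon_i}+\frac{L^{21}\Lambda^2}{N\varepsilon_i^7}\right).$$
For any $\varepsilon_*>0$, sum the losses over the phases with $\varepsilon_i\ge\varepsilon_*$, and bound the number of later flights by $T$. The regret is
$$O\left(L^3\Lambda^2+\frac{L^{21}\Lambda^2}{N\varepsilon_*^6}+\varepsilon_*T\right).$$
For finite $N$, take $\varepsilon_*=L^3(\Lambda^2/(NT))^{1/7}$. For $N=\infty$, let $\varepsilon_*\to0$. ∎

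## Appendix F Proof of Theorem 4

**Step 1: populations with a common time weight.** Let $n=1$ for everyone. Let $m=m(q)$, where $q$ is uniform on $(0,1]$ and $m(\cdot)\ge1$ is continuous and nondecreasing. Put $r(q)=q/m(q)$. By Lemma 1, queue $l$ costs $Q_l+mP_l$.

In a NE, the lowest nonempty queue is free, prices increase strictly along the nonempty queues, and customers with smaller $m$ are in higher queues. Let $1=q_0>q_1>\dots>q_j>0$ be the values of $Q_l$ for the nonempty queues. Call $q_1,\dots,q_j$ the *boundaries*. By continuity, type $m(q_i)$ is indifferent across boundary $i$. The price increment there is thus $(q_{i-1}-q_i)/m(q_i)$, and
$$R=\sum_{i=1}^j(q_{i-1}-q_i)\,r(q_i).\tag{11}$$
Conversely, any $L-1$ boundaries form a NE at the prices given by these increments. By (5), $g(t)$ has density $1$ on $[0,Q_l-Q_{l+1}]$ in queue $l$. So the distribution of the observations depends only on the queue sizes.

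**Step 2: a population with many optimal menus.** Let $\sigma=1/(8L)$, $a=(L-2)\sigma$ and $c=\sigma^2/2$. Define $G_0$ by
$$r(q)=\begin{cases}\max\{\min(q,a),\ 4q(a+4c/3)\},&q\le1/4,\\ a+c/(1-q),&1/4\le q\le1/2,\\ a+2c,&q\ge1/2.\end{cases}$$
Then $m(q)=q/r(q)$ is continuous and nondecreasing, with values in $[1,256]$. Let
$$V(q)=\max_{0\le x\le a}\{x(q-\sigma)-x^2/2\},$$
so that $0\le V(q)\le(q-\sigma)^2/2$. We claim that
$$(q'-q)\,r(q)\le V(q')-V(q)+c\qquad\text{for }0<q<q'\le1.\tag{12}$$
There are three cases.

- If $q\le a$, then $r(q)=q$. Take $x=q$ in $V(q')$ and use the upper bound on $V(q)$.
- If $q=a+d$ with $0<d<\sigma$, take $x=a$ in $V(q')$. The right side of (12) is then at least $a(q'-q)+\sigma d/2$. Also $r(q)\le a+\sigma d/2$, because $q\le1/8$ and $\sigma\le1/16$.
- If $q\ge a+\sigma$, then $V$ has slope $a$ on $[q,1]$, and $r(q)\le a+c/(1-q)$.

Summing (12) in (11) shows that every menu earns at most $R_0=V(1)+(L-1)c$. Substitution shows that equality holds for any $q_1\in[1/4,1/3]$, together with $q_i=(L-i)\sigma$ for $2\le i\le L-1$.

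**Step 3: hidden improvements.** Let $K=\lceil4L^2\min(T,\sqrt{NT})\rceil$, and divide $(1/4,1/3)$ into $K$ open intervals of width $w=1/(12K)$. For each interval $I$, define $G_I$ by changing $m(\cdot)$ on $I$ only. Keep it at its left endpoint value on the left half of $I$, and interpolate linearly on the right half.

On $[1/4,1/3]$ we have $(1/m)'\le-27c/4$ under $G_0$, and $q(1-q)\ge3/16$. Placing $q_1$ at the midpoint of $I$ therefore earns at least $R_0+cw/2$ under $G_I$.

Say that a menu *touches* $I$ if one of its boundaries under $G_0$ lies in $I$. Each menu touches fewer than $L$ intervals.

Suppose that a menu does not touch $I$. The set of $m$ for which a given queue is optimal is a closed interval, so the same queue sizes form a NE under $G_I$. The observations have the same distribution, and the revenue is at most $R_0$.

For any menu, Lemma 2 with $\delta=w$ and $e=0$ shows that each $Q_l$ differs by at most $8Lw$ between $G_0$ and $G_I$. The observations from one flight are thus within total variation distance $p=\min(1,8L^2Nw)$.

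Choose $I$ uniformly. Couple the runs of the policy under $G_0$ and $G_I$ so that they agree for as long as possible. They can separate only on a flight whose menu touches $I$, and then with probability at most $p$. So they separate within $T$ flights with probability at most $pLT/K\le1/4$. In the run under $G_0$, any given posted or recommended menu touches $I$ with probability at most $L/K\le1/4$.

Hence, in the run under $G_I$, each posted or recommended menu fails to touch $I$ with probability at least $1/2$. It then loses at least $cw/2=c/(24K)$. Averaging over $I$ proves (a), and summing over the $T$ flights proves (b). ∎
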